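# Sharp Mode Bounds for Lipschitz Policies with Log-Concave Base Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative policy that maps base noise to actions through a Lipschitz network loses probability in the gaps between expert modes. Mazza et al. bounded the number of modes that such a policy can represent when the noise is Gaussian. We determine the optimal bound over all log-concave base distributions on $\mathbb R^d$ with covariance at most the identity. If $N\ge2$ modes at mutual distance at least $\Delta$ each receive probability above $\tau$ from an $L$-Lipschitz sampler, then
$$
N\tau\le \exp\Big(-c\,\frac{\Delta}{L}\,h\Big),\qquad h=1+N^{1/d}\sqrt{\frac{\min\{\log N,d\}}{\log(e+d/\log N)}} .
$$
Laplace noise attains this bound for every $N$, $d$ and $\Delta/L$, up to the universal constant $c$. We also find the sharp dependence on the curvature of the base, which includes the Gaussian case. The proof combines displacement interpolation with a bound on the information that a noisy copy of a log-concave vector carries about a label.

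## 1 Introduction

Behavioral cloning fits a policy to expert demonstrations, and an expert may respond to one observation in several well-separated ways. Generative policies model this by passing random noise through a neural network. A continuous network has to cross the gaps between the modes, so part of the noise is decoded into invalid actions.

Mazza et al. [1, Proposition 2] quantify this effect for standard Gaussian noise. For an $L$-Lipschitz sampler and modes separated by $\Delta$, they show that the number of modes with probability above $\tau$ satisfies
$$
N^{(\tau)}\le 1+\Big\lfloor \frac{2(\sqrt{2\pi}\,|\Phi^{-1}(\tau)|+1)}{\sqrt{2\pi}\,\tau}\,\frac L\Delta\Big\rfloor . \tag{1}
$$
Other work on Gaussian noise shows that the Lipschitz constant needed for $N$ balanced modes grows like $\sqrt{\log N}$ in high dimension and like $N^{1/d}$ in fixed dimension [2, 4, 6].

The base distribution, however, is a design choice, and in latent-variable policies it is often learned. For general log-concave bases, the bounds we know of rest on two-set isoperimetry [7] and give no growth with the number of modes. They leave open how much of the Gaussian obstruction a better base can remove.

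**Contribution.** We answer this question up to universal constants. Theorem 1 bounds the number of represented modes for every log-concave base. Theorem 2 shows that the bound is sharp simultaneously in the number of modes, the dimension, the separation, the Lipschitz constant and the curvature of the base. In particular, Laplace noise is optimal up to a constant factor in $L$. It removes the factor $\sqrt{\log N}$ for $N\le d$, whereas for $N\ge e^d$ no log-concave base improves on the Gaussian order at a fixed error rate; see Corollary 1. Corollary 2 extends the stretch–bridge trade-off of [1] to the same class of bases.

**Structure of the paper.** Section 2 describes the setting and Section 3 states the results. The appendices contain the known results that we use, the proofs, and related work.

## 2 Background

**Multimodal action distributions.** We use the setting of [1], fix an observation, and omit it from the notation. The action space is a metric space $\mathcal A$. The modes are Borel sets $C_1,\dots,C_K\subseteq\mathcal A$ with
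$$
\Delta:=\min_{j\ne k}\operatorname{dist}(C_j,C_k)>0 .
$$

**Generative policies.** A policy is a push-forward $\pi=G_\#\mu$, where $\mu$ is a base distribution on $\mathbb R^d$ and the sampler $G:\mathbb R^d\to\mathcal A$ is $L$-Lipschitz. This covers deterministic flow and diffusion samplers, as well as CVAE decoders driven by their priors. The number of $\tau$-represented modes and the bridge mass are
$$
N^{(\tau)}:=|\{k:\pi(C_k)>\tau\}|,\qquad B:=1-\sum_{k=1}^K\pi(C_k).
$$

**Log-concave base distributions.** A density $e^{-V}$ is *$\kappa$-strongly log-concave* if $V(x)-\kappa\|x\|^2/2$ is convex, where the value $+\infty$ is allowed. For $\kappa\in[0,1]$, let $\mathcal P(d,\kappa)$ be the class of such distributions on $\mathbb R^d$ with covariance $\preceq I_d$.

The class $\mathcal P(d,0)$ contains every isotropic log-concave distribution, with no assumption of symmetry or independence. The standard Gaussian belongs to $\mathcal P(d,1)$. The covariance condition only fixes the scale: if the largest covariance eigenvalue is $\sigma^2$, one replaces $L$ by $\sigma L$ and $\kappa$ by $\sigma^2\kappa$.

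The *model bases* are the product distributions with density proportional to
$$
\exp\big(-a\|x\|_1-\kappa\|x\|^2/2\big),\qquad\text{where } a=\sqrt2,\ \kappa\in[0,1],\quad\text{or } (a,\kappa)=(0,1). \tag{2}
$$
They belong to $\mathcal P(d,\kappa)$ and include the unit-variance Laplace and Gaussian distributions.

## 3 Main Results

Throughout, $c,C>0$ are universal constants. For $N\ge2$ and $\varepsilon>0$, define
$$
h(N,d,\kappa):=1+\sqrt{\kappa\log N}+N^{1/d}\sqrt{\frac{\min\{\log N,d\}}{\log(e+d/\log N)}},
$$
$$
R(N,d,\kappa,\varepsilon):=\varepsilon\,h(N,d,\kappa)+\kappa\,\varepsilon^2N^{2/d}.
$$

**The number of represented modes.** Counting alone gives $N^{(\tau)}\tau\le1$. The first result shows how far below $1$ this product must be.

**Theorem 1 (Mode bound).** *Let $\mu\in\mathcal P(d,\kappa)$, let $G$ be $L$-Lipschitz, and let $\tau\in(0,1)$. If $N:=N^{(\tau)}\ge2$, then*
$$
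N\tau\le\exp\big(-c\,R(N,d,\kappa,\Delta/L)\big).
$$

*Remark 1.* For Gaussian noise and $N^{(\tau)}\ge2$, isoperimetry forces $\Delta/L\le2|\Phi^{-1}(\tau)|$. The right side of (1) then exceeds $1/\tau$. Theorem 1 therefore improves (1) in the Gaussian case too.

The second result shows that only the constant in Theorem 1 can be improved.

**Theorem 2 (Matching samplers).** *Let $\mu$ be a model base (2), let $L>0$, and let $z_1,\dots,z_N$, with $N\ge2$, be distinct points of a Euclidean action space whose mutual distances are at most $D$. There is an $L$-Lipschitz sampler $G$ such that, for every $k$,*
$$
\mu(G=z_k)\ge\frac1N\exp\big(-C\,R(N,d,\kappa,D/L)\big).
$$

For equidistant points we have $D=\Delta$, and the two theorems match. They can be solved for $N$ or for $L$.

**Corollary 1.**

*(a) Let $\mu\in\mathcal P(d,0)$ and $\alpha\in(0,1)$, and put $r:=(L/\Delta)\log(1/\alpha)$. If $N=N^{(\tau)}\ge2$ and $N\tau\ge\alpha$, then*
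$$
N\le (e+d/r^2)^{Cr^2}\quad\text{if } r\le\sqrt d,\qquad\qquad N\le (Cr/\sqrt d\,)^d\quad\text{if } r\ge\sqrt d .
$$

*(b) Let the modes be $N\ge2$ equidistant points in a Euclidean space, and let $0<b\le1/2$. Let $L^*$ be the infimum of the Lipschitz constants of samplers that give every mode probability at least $(1-b)/N$. Then $L^*\ge c\Delta\, h(N,d,\kappa)/b$ for every base in $\mathcal P(d,\kappa)$, and $L^*\le C\Delta\, h(N,d,\kappa)/b$ for the model bases.*

The resulting order of $L^*b/\Delta$ is as follows.

| Number of modes | Gaussian base | Best log-concave base (attained by Laplace) |
|---|---|---|
| $N\le d$ | $\sqrt{\log N}$ | $1$ |
| $d\le N\le e^d$ | $\sqrt{\log N}$ | $\sqrt{\log N/\log(e+d/\log N)}$ |
| $N\ge e^d$ | $\sqrt d\,N^{1/d}$ | $\sqrt d\,N^{1/d}$ |

With Gaussian noise, latent dimensions beyond $\log N$ gain only a constant factor. With Laplace noise they keep helping until $d$ is a power of $N$.

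**The bridge mass.** In an unbalanced policy, one mode may absorb the mass $1-N\tau$, so Theorem 1 does not directly bound $B$. The next result does.

**Corollary 2 (Stretch–bridge trade-off).** *Under the assumptions of Theorem 1,*
$$
L\,B\ \ge\ c\,\Delta\,\frac{N\tau}{\log(2/(N\tau))}\;h(N,d,\kappa).
$$

When $N\tau$ is bounded below, the order $\Delta\,h(N,d,\kappa)$ cannot be improved, by Corollary 1(b).

**The two mechanisms behind the bound.** Call a family of sets *$\varepsilon$-separated* if their mutual distances are at least $\varepsilon$, and put
$$
\alpha_\mu(N,\varepsilon):=\sup\Big\{N\min_k\mu(A_k):\ A_1,\dots,A_N\subseteq\mathbb R^d\text{ Borel and }\varepsilon\text{-separated}\Big\}.
$$
The preimages of the modes are $\Delta/L$-separated. Hence $N\tau\le\alpha_\mu(N,\Delta/L)$ for $N=N^{(\tau)}$.

**Proposition 1 (Change of separation).** *If $\mu$ has a log-concave density, then for all $\varepsilon>0$ and $\eta\in(0,1)$,*
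$$
\alpha_\mu(N,\eta\varepsilon)\ge\alpha_\mu(N,\varepsilon)^\eta .
$$

We use this in both directions. It turns a first-order upper bound at $\varepsilon=0$ into an exponential bound at every $\varepsilon$. It also turns a crude construction at large $\varepsilon$ into a nearly lossless one at small $\varepsilon$.

**Proposition 2 (Label information).** *Let $X\sim\mu\in\mathcal P(d,0)$ have bounded support, and let $Z$ be an independent standard Gaussian vector. Let $M$ be a finite-valued function of $X$ with entropy $H>0$. Then for all $t>0$,*
$$
I(M;\sqrt t\,X+Z)\le 1152\;t\,H\log(e+d/H).
$$

Given $\sqrt tX+Z$, the law of $X$ is $t$-strongly log-concave, so it satisfies Gaussian isoperimetry. Proposition 2 says that we can take $t$ of order $1/\log(e+d/\log N)$ while most of the mode entropy $\log N$ survives. This gives the rate $\sqrt{t\log N}$ in the middle row of the table.

## 4 Conclusion

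For log-concave noise, the rate $R$ governs the trade-off between smoothness and mode coverage. Curvature is responsible for the terms $\varepsilon\sqrt{\kappa\log N}$ and $\kappa\varepsilon^2N^{2/d}$, and switching to Laplace noise removes them. The remaining cost is common to all log-concave bases with normalized covariance, including learned ones.

**Limitations and future work.** We have not optimized the constants. Sharpness holds for modes whose mutual distances are comparable, and we do not claim that the logarithm in Corollary 2 is optimal as $N\tau\to0$. Theorem 2 is an existence statement and says nothing about training. A natural next step is a sharp bound in terms of the whole covariance spectrum.

## Appendix A. Notation, Definitions, and Known Results

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $A^r$ is the open $r$-neighborhood of $A$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The symbol $\asymp$ denotes equality up to universal factors. We abbreviate
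$$
n:=\log N,\qquad \ell:=\log(e+d/n),\qquad h:=h(N,d,\kappa).
$$
Directly from the definition,
$$
h\asymp1+\sqrt{\kappa n}+\sqrt{n/\ell}\quad(n\le4d),\qquad\qquad h\asymp\sqrt d\,N^{1/d}\quad(n\ge d). \tag{3}
$$
Also, $h(N',d,\kappa)\ge ch$ whenever $\max\{2,N/2\}\le N'\le N$. We use the standard estimates
$$
\varphi(\Phi^{-1}(p))\ge p(1-p)\quad(0<p<1),\qquad \varphi(\Phi^{-1}(p))\ge cp\sqrt{\log(1/p)}\quad(0<p\le\tfrac12). \tag{4}
$$

**(K1) Strong log-concavity** [12, 13]. Let $\nu$ be $t$-strongly log-concave with $t>0$. For Borel sets $A$,
$$
\nu(A^r)\ge\Phi\big(\Phi^{-1}(\nu(A))+\sqrt t\,r\big).
$$
For $1$-Lipschitz $F$ and $\theta\in\mathbb R$, we have $\mathbb E_\nu e^{\theta(F-\mathbb E_\nu F)}\le e^{\theta^2/(2t)}$. In particular, $\operatorname{Cov}(\nu)\preceq I_d/t$. The convolution of a $\kappa$-strongly log-concave law, $\kappa\ge0$, with $\mathcal N(0,I_d/t)$ is $\frac{\kappa t}{\kappa+t}$-strongly log-concave.

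**(K2) The Kannan–Lovász–Simonovits theorem** ([8, Theorem 1.1]; see also [9]). The Poincaré constant of every $\mu\in\mathcal P(d,0)$ is at most $C$. For log-concave measures this is equivalent to a universal lower bound on the Cheeger constant [11]. Integrating that bound gives
$$
\mu(A^r\setminus A)\ge c\,r\,\mu(A)\qquad\text{whenever }\mu(A^r)\le1/2 .
$$

**(K3) Third moments** [10, Theorem 1.2 and the proof of Theorem 1.1]. If $U$ is an isotropic log-concave vector and $\|\theta\|=1$, then
$$
\big\|\mathbb E[\langle U,\theta\rangle\, U\otimes U]\big\|_{\rm HS}^2\le8 .
$$

**(K4) Displacement interpolation** [14]. Let $\mu,\nu$ have densities $\rho_0,\rho_1$. There is a convex function $\psi$ with $(\nabla\psi)_\#\mu=\nu$. For $\eta\in(0,1]$, put $S_\eta(x):=(1-\eta)x+\eta\nabla\psi(x)$. Then $(S_\eta)_\#\mu$ has a density $\rho_\eta$, and for $\mu$-almost every $x$,
$$
\rho_0(x)=\rho_\eta(S_\eta x)\det\big((1-\eta)I_d+\eta\nabla^2\psi(x)\big),
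$$
where $\nabla^2\psi$ is the Alexandrov Hessian.

**(K5) Stochastic localization** [15–18]. Let $X\sim\mu\in\mathcal P(d,\kappa)$ have bounded support. Let $Y_t:=tX+Z_t$, where $(Z_t)$ is an independent Brownian motion, and let $(\mathcal F_t)$ be the filtration of $Y$. The law of $X$ given $\mathcal F_t$ is
$$
\mu_t(dx)\propto e^{\langle Y_t,x\rangle-t\|x\|^2/2}\mu(dx).
$$
It depends only on $Y_t$ and is $(\kappa+t)$-strongly log-concave. Its mean $m_t$ and covariance $\Gamma_t$ satisfy $dm_t=\Gamma_t\,dW_t$ for an $(\mathcal F_t)$-Brownian motion $W$.

Let $\lambda_i$ be the eigenvalues of $\Gamma_t$, and let $\xi_{ijl}$ be the centered third moments of $\mu_t$ in a corresponding orthonormal eigenbasis. For smooth $f$,
$$
\frac{d}{dt}\mathbb E\operatorname{tr}f(\Gamma_t)=\mathbb E\Big[\frac12\sum_{i,j,l}f'[\lambda_i,\lambda_j]\,\xi_{ijl}^2-\sum_i\lambda_i^2f'(\lambda_i)\Big]. \tag{5}
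$$
Here $g[x,y]:=(g(x)-g(y))/(x-y)$ and $g[x,x]:=g'(x)$.

**(K6) The I–MMSE identity** [19]. For any bounded random vector $X$ and $Y_t=tX+Z_t$,
$$
I(X;Y_t)=\frac12\int_0^t\mathbb E\|X-\mathbb E[X\mid Y_r]\|^2\,dr .
$$

## Appendix B. Proofs

### B.1 Change of Separation

**Proof of Proposition 1.** Let $e^{-V}$ be the density of $\mu$. Let $A_1,\dots,A_N$ be $\varepsilon$-separated with $\alpha:=N\min_k\mu(A_k)>0$. Since $\mu$ has no atoms, we may shrink the sets so that each has mass $\alpha/N$. Let $\nu$ be $\mu$ conditioned on their union, and apply (K4). Below, $x$ and $x'$ range over points where $\psi$ is differentiable.

At $\eta=1$, (K4) gives $\det\nabla^2\psi(x)=\alpha\, e^{V(\nabla\psi(x))-V(x)}$ for $\mu$-almost every $x$. The arithmetic–geometric mean inequality gives $\det((1-\eta)I_d+\eta\nabla^2\psi)\ge(\det\nabla^2\psi)^\eta$. By convexity of $V$,
$$
\rho_\eta(S_\eta x)\le\alpha^{-\eta}e^{-(1-\eta)V(x)-\eta V(\nabla\psi(x))}\le\alpha^{-\eta}e^{-V(S_\eta x)}.
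$$
Thus $(S_\eta)_\#\mu\le\alpha^{-\eta}\mu$.

Let $A_k'$ be the closure of $S_\eta((\nabla\psi)^{-1}(A_k))$. Its mass under $(S_\eta)_\#\mu$ is at least $\nu(A_k)=1/N$, so $\mu(A_k')\ge\alpha^\eta/N$. Since $\langle x-x',\nabla\psi(x)-\nabla\psi(x')\rangle\ge0$, expanding the square gives
$$
\|S_\eta x-S_\eta x'\|\ge\eta\,\|\nabla\psi(x)-\nabla\psi(x')\| .
$$
Hence the sets $A_k'$ are $\eta\varepsilon$-separated. ∎

### B.2 Label Information

We first bound the part of the posterior covariance that exceeds $2$.

**Lemma 1.** *In the setting of (K5), for $0<t\le1/288$,*
$$
\mathbb E\operatorname{tr}(\Gamma_t-2I_d)_+\le288\,t\,d\,e^{-1/(576t)}.
$$

**Proof.** Fix $\gamma\ge1$, and let $f(x):=\gamma^{-1}\log(1+e^{\gamma(x-2)})$ and $g:=f'$. Both functions are increasing, and
$$
0<g<1,\qquad g'=\gamma g(1-g),\qquad g\le\gamma f,\qquad f(x)\ge(x-2)_+ .
$$
For $z>0$ we have $z^2(1-g(z))\le4$. This is clear for $z\le2$, and for $z\ge2$ it follows from $1-g(z)\le e^{2-z}$. Hence $g'(z)\le4\gamma g(x)/z^2$ for $0<z\le x$. Integrating over $[y,x]$ gives
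$$
xy\,g[x,y]\le4\gamma g(x)\qquad(0<y\le x).
$$
Moreover, $xg(x)\le2g(x)+(x-2)_+\le3\gamma f(x)$. With $\lambda:=\max\{\lambda_i,\lambda_j,\lambda_l\}$, we obtain
$$
g[\lambda_i,\lambda_j]\,\lambda_i\lambda_j\lambda_l\le4\gamma\lambda g(\lambda)\le12\gamma^2\big(f(\lambda_i)+f(\lambda_j)+f(\lambda_l)\big).
$$

Write $\xi_{ijl}^2=\lambda_i\lambda_j\lambda_l\,\zeta_{ijl}^2$, where $\zeta$ is the third-moment tensor of $\mu_t$ in isotropic position. This tensor is symmetric, and (K3) gives $\sum_{j,l}\zeta_{ijl}^2\le8$ for each $i$. Dropping the negative term in (5), we get
$$
\frac d{dt}\mathbb E\operatorname{tr}f(\Gamma_t)\le144\gamma^2\,\mathbb E\operatorname{tr}f(\Gamma_t).
$$
Since $\Gamma_0\preceq I_d$, we have $\operatorname{tr}f(\Gamma_0)\le de^{-\gamma}/\gamma$. Grönwall's inequality yields
$$
\mathbb E\operatorname{tr}(\Gamma_t-2I_d)_+\le(d/\gamma)\,e^{144\gamma^2t-\gamma}.
$$
Take $\gamma=1/(288t)$. ∎

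**Proof of Proposition 2.** We use (K5), noting that $I(M;\sqrt tX+Z)=I(M;Y_t)$. Put $T:=1/(576\log(e+d/H))$, so that $T\le1/576$. We must show $I(M;Y_t)\le2tH/T$. This is trivial for $t>T$, so let $t\le T$.

As $M$ is a function of $X$, we have $I(M;Y_t)=I(X;Y_t)-I(X;Y_t\mid M)$. Apply (K6) to both terms. By orthogonality of conditional expectations,
$$
I(M;Y_t)=\frac12\int_0^t\mathbb E\big\|\mathbb E[X-m_r\mid\mathcal F_r,M]\big\|^2\,dr. \tag{6}
$$

Fix $r\le T$. If a random vector $J$ satisfies $\mathbb E[e^{\langle\theta,J\rangle}\mid\mathcal F_r]\le e^{v\|\theta\|^2/2}$ for all $\theta$, then
$$
\mathbb E\big\|\mathbb E[J\mid\mathcal F_r,M]\big\|^2\le2vH. \tag{7}
$$
To see this, work conditionally on $\mathcal F_r$. Let $p_k$ be the probability of $\{M=k\}$ and $w_k$ the mean of $J$ on this event. Jensen's inequality gives $p_ke^{\langle\theta,w_k\rangle}\le e^{v\|\theta\|^2/2}$. Choosing $\theta=w_k/v$ gives $\|w_k\|^2\le2v\log(1/p_k)$. Averaging and using $H(M\mid\mathcal F_r)\le H$ proves (7).

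Now write $X-m_r=J_1+J_2+J_3$, where
$$
J_1:=X-m_T,\qquad J_2:=\int_r^T\big(\Gamma_s-(\Gamma_s-2I_d)_+\big)\,dW_s,\qquad J_3:=\int_r^T(\Gamma_s-2I_d)_+\,dW_s .
$$
By (K1) for $\mu_T$ and the tower property, (7) applies to $J_1$ with $v=1/T$. The integrand of $J_2$ has operator norm at most $2$, so the exponential martingale shows that (7) applies to $J_2$ with $v=4T$. For $J_3$, we use Itô's isometry, the bound $\Gamma_s\preceq I_d/s$ and Lemma 1:
$$
\mathbb E\|J_3\|^2\le\int_0^T\frac1s\,\mathbb E\operatorname{tr}(\Gamma_s-2I_d)_+\,ds\le288\,T\,d\,e^{-1/(576T)}=\frac{288\,T\,d}{e+d/H}\le\frac H2 .
$$
The $L^2$ norm of $\mathbb E[X-m_r\mid\mathcal F_r,M]$ is therefore at most
$$
\sqrt{2H/T}+\sqrt{8TH}+\sqrt{H/2}\le2\sqrt{H/T}.
$$
Substituting into (6) completes the proof. ∎

### B.3 The Mode Bound

In the next two lemmas, $\mu\in\mathcal P(d,\kappa)$ has bounded support and $N\ge2$ is fixed. A *uniform label* is a function $M$ of $X$ that is uniformly distributed on $\{1,\dots,N\}$. Write $p_k(t):=\Pr(M=k\mid Y_t)$.

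Call a pair $(t,u)$, with $t\ge0$ and $u\ge\log2$, *ambiguous* if every uniform label satisfies
$$
\Pr\big(p_M(t)\le e^{-u}\big)\ge1/4 .
$$

**Lemma 2.** *If $(t,u)$ is ambiguous, then for all $\varepsilon>0$,*
$$
\alpha_\mu(N,\varepsilon)\le\exp\big(-c\,\varepsilon\sqrt{(\kappa+t)u}\,\big).
$$

**Proof.** We may assume $v:=\sqrt{(\kappa+t)u}>0$. Proposition 1 gives $\alpha_\mu(N,\varepsilon)\le\alpha_\mu(N,\eta\varepsilon)^{1/\eta}$. Letting $\eta\to0$, it suffices to prove $\alpha_\mu(N,\varepsilon)\le1-c\varepsilon v$ for all $\varepsilon$ below a threshold that may depend on $\kappa,t,u$.

Let $A_1,\dots,A_N$ be $\varepsilon$-separated, and shrink them to the smallest of their masses, written as $(1-\delta)/N$. We need $\delta\ge c\varepsilon v$. For small $\varepsilon$ we may assume $\delta\le1/8$.

Distribute the uncovered mass equally among the sets. This gives a uniform label $M$ that equals $k$ on $A_k$. Put $q_k:=\mu_t(A_k)$. Then $q_k\le p_k(t)$ and $\mathbb E\sum_k(p_k(t)-q_k)=\delta$, so
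$$
\mathbb E\sum_kq_k\mathbf 1\{q_k\le e^{-u}\}\ge\Pr\big(p_M(t)\le e^{-u}\big)-\delta\ge\frac18. \tag{8}
$$

The function $(\log\Phi)'$ is continuous and decreasing. By (4), it is at least $c\sqrt u$ at $\Phi^{-1}(e^{-u})$. Hence, for $r>0$ small enough in terms of $u$,
$$
\Phi(\Phi^{-1}(q)+r)-q\ge c\,r\sqrt u\,q\qquad\text{for all } q\le e^{-u}.
$$
Apply this with $r=\sqrt{\kappa+t}\,\varepsilon/2$, and use (K1) for $\mu_t$. The sets $A_k^{\varepsilon/2}$ are disjoint, so
$$
1-\sum_kq_k\ge\sum_k\mu_t\big(A_k^{\varepsilon/2}\setminus A_k\big)\ge c\,\varepsilon v\sum_kq_k\mathbf 1\{q_k\le e^{-u}\}.
$$
The left side has expectation $\delta$, and (8) finishes the proof. ∎

**Lemma 3.** *The following pairs are ambiguous:*

1. $(0,n)$;
2. $\big(1/(4608\,\ell),\,n/4\big)$, *if $n\ge4$;*
3. $\big(N^{2/d}/(64e^3),\,d\big)$, *if $n\ge4d$.*

**Proof.** The first claim holds because $p_k(0)=e^{-n}$.

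For the second, let $\Lambda:=\log(1/p_M(t))$. Proposition 2 gives $\mathbb E\Lambda=n-I(M;Y_t)\ge3n/4$. Conditioning on $Y_t$ shows that $\mathbb Ee^\Lambda\le N$, so $\mathbb E(\Lambda-n)_+\le\mathbb Ee^{\Lambda-n}\le1$. Therefore
$$
\frac{3n}4\le\mathbb E\Lambda\le\frac n4+n\Pr(\Lambda\ge n/4)+1,
$$
and $\Pr(\Lambda\ge n/4)\ge1/2-1/n\ge1/4$.

For the third, the assumption gives $t\ge1$. Put $X':=Y_t/t$, so that $\mathbb E\|X'-\mathbb EX\|^2\le2d$. With probability at least $7/8$, $X'$ lies in the ball of radius $4\sqrt d$ about $\mathbb EX$. This ball has volume at most $(32\pi e)^{d/2}$.

Given $M=k$, the density of $X'$ is at most $(t/2\pi)^{d/2}$. At each value of $X'$, at most $e^d$ labels have posterior probability above $e^{-d}$. Summing over labels and integrating over the ball gives
$$
\Pr\big(p_M(t)>e^{-d}\big)\le\frac18+\frac{e^d}{N}(16et)^{d/2}=\frac18+2^{-d}\le\frac58 .
$$
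This proves the third claim. ∎

**Proof of Theorem 1.** We show that every $\mu\in\mathcal P(d,\kappa)$ satisfies
$$
\alpha_\mu(N,\varepsilon)\le\exp\big(-c\,R(N,d,\kappa,\varepsilon)\big)\qquad(N\ge2,\ \varepsilon>0). \tag{9}
$$
Let $A_1,\dots,A_N$ be $\varepsilon$-separated with $\alpha:=N\min_k\mu(A_k)>0$. Put $\sigma:=\log(1/\alpha)$.

*Step 1: $\sigma\ge c\varepsilon h$.* At most one of the disjoint sets $A_k^{\varepsilon/2}$ has mass above $1/2$. Applying (K2) to the others gives $1-\alpha\ge c\varepsilon\alpha$. Thus $\alpha_\mu(N,\varepsilon)\le(1+c\varepsilon)^{-1}$ for all $\varepsilon$. As in Lemma 2, Proposition 1 improves this to $\sigma\ge c\varepsilon$. This suffices for $n<4$, where $h\le C$.

If $n\ge4$ and $\mu$ has bounded support, Lemmas 2 and 3 give
$$
\sigma\ge c\varepsilon\sqrt{\kappa n},\qquad\sigma\ge c\varepsilon\sqrt{n/\ell},\qquad\text{and, if }n\ge4d,\quad\sigma\ge c\varepsilon\sqrt d\,N^{1/d}.
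$$
By (3), these bounds together imply $\sigma\ge c\varepsilon h$.

For general $\mu$, condition on balls whose radii tend to infinity. The masses of the $A_k$ and the covariance converge. After scaling by $1/\sqrt2$, the conditioned law eventually lies in $\mathcal P(d,\kappa)$, and the sets are $\varepsilon/\sqrt2$-separated. The bound passes to the limit.

*Step 2: $\sigma\ge c\kappa\varepsilon^2N^{2/d}$ when $\kappa>0$ and $N^{1/d}<4$.* One of $A_1^{\varepsilon/2}$ and $A_2^{\varepsilon/2}$ has mass at most $1/2$. By (K1),
$$
\alpha/N\le\Phi(-\sqrt\kappa\,\varepsilon/2)\le e^{-\kappa\varepsilon^2/8}.
$$
If $\kappa\varepsilon^2\ge16n$, this gives $\sigma\ge\kappa\varepsilon^2/16$. Otherwise $\kappa\varepsilon^2\le4\varepsilon\sqrt{\kappa n}\le C\sigma$ by Step 1.

*Step 3: the same bound when $\kappa>0$ and $N^{1/d}\ge4$.* Put $\rho:=\varepsilon N^{1/d}$. If $\kappa\rho\le32\sqrt d$, then $\kappa\rho^2\le C\varepsilon h\le C\sigma$ by (3) and Step 1.

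Otherwise $\rho\ge32\sqrt d$ and $\kappa\rho^2\ge1024$. Consider the ball of radius $\rho/8$ about $\mathbb EX$. By comparing volumes, it contains at most $(1+N^{1/d}/4)^d\le N/2$ points at mutual distance at least $\varepsilon$. So at least half of the sets $A_k$ miss this ball. Since $\mathbb E\|X-\mathbb EX\|\le\sqrt d\le\rho/16$, (K1) gives
$$
\alpha/2\le\Pr\big(\|X-\mathbb EX\|>\rho/8\big)\le e^{-\kappa\rho^2/512}.
$$
Hence $\sigma\ge\kappa\rho^2/512-\log2\ge\kappa\rho^2/1024$.

This proves (9). The theorem follows from $N\tau\le\alpha_\mu(N,\Delta/L)$. ∎

### B.4 Matching Samplers

**Proof of Theorem 2.** Let $X\sim\mu$. If $a=\sqrt2$, the density of a coordinate $X_i$ relative to the unit-variance Laplace law is nonincreasing in $|x|$. Hence $|X_i|$ is stochastically dominated by its Laplace counterpart, and by symmetry
$$
\mathbb EX_i^2\le1,\qquad\mathbb Ee^{\theta X_i}\le(1-\theta^2/2)^{-1}\le e^{\theta^2}\quad(|\theta|\le1). \tag{10}
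$$
The Gaussian also satisfies these bounds. In all cases, the integral of (2) is at most $(2\pi)^{d/2}$.

Write $R(\varepsilon):=R(N,d,\kappa,\varepsilon)$. We will find $\varepsilon_0$ such that
$$
R(\varepsilon_0)\le C\varepsilon_0h\qquad\text{and}\qquad\alpha_\mu(N,\varepsilon)\ge e^{-CR(\varepsilon)}\quad\text{for all }\varepsilon\ge\varepsilon_0. \tag{11}
$$
This suffices. Indeed, for $\varepsilon<\varepsilon_0$, Proposition 1 then gives
$$
\alpha_\mu(N,\varepsilon)\ge\alpha_\mu(N,\varepsilon_0)^{\varepsilon/\varepsilon_0}\ge e^{-C\varepsilon h}.
$$
After enlarging $C$, we therefore have $D/L$-separated sets $A_k$, each of mass at least $e^{-CR(D/L)}/N$. The map sending $A_k$ to $z_k$ is $L$-Lipschitz. By Kirszbraun's theorem it extends to $\mathbb R^d$ with the same constant.

*Case $n>d$.* Put $\varepsilon_0:=\sqrt d\,N^{-1/d}$. Then $R(\varepsilon_0)\asymp d\asymp\varepsilon_0h$.

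Let $\varepsilon\ge\varepsilon_0$. By comparing volumes, a maximal $2\varepsilon$-separated subset of the centered ball of radius $2\varepsilon N^{1/d}$ has at least $N$ points. Center a cube of side $\varepsilon/\sqrt d$ at each of $N$ such points. These cubes are $\varepsilon$-separated and have volume at least $1/N$. They lie in the ball of radius $3\varepsilon N^{1/d}$, where the density is at least
$$
(2\pi)^{-d/2}\exp\Big(-3\sqrt2\,\varepsilon\sqrt d\,N^{1/d}-\tfrac92\kappa\varepsilon^2N^{2/d}\Big).
$$
Since $d\le\varepsilon\sqrt d\,N^{1/d}$, this proves (11).

*Case $n\le d$.* Put $m:=\min\{d,\lceil2n/\ell\rceil\}$. Then $m\le4n$ and $h\asymp\max\{\sqrt m,\sqrt{\kappa n}\}$.

Choose $m$ disjoint blocks of $\lfloor d/m\rfloor$ coordinates. Consider the vectors that have exactly one nonzero entry in each block, with value in $\{1,\dots,128\}$, and vanish outside the blocks. They are words of length $m$ over an alphabet of size $Q=128\lfloor d/m\rfloor\ge64d/m$. A Hamming ball of radius $m/2$ contains at most $2^mQ^{m/2}$ words. A greedy choice thus gives at least
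$$
(Q/4)^{m/2}\ge(16d/m)^{m/2}
$$
words at mutual Hamming distance at least $m/2$. This number is at least $N$. For $m=d$ this holds because $4^d\ge e^n$. Otherwise $m\ge2n/\ell$ and $16d/m\ge4d/n\ge e^\ell$.

We obtain vectors $x_1,\dots,x_N$ with
$$
\|x_k\|_1\le128m,\qquad\|x_k\|\le128\sqrt m,\qquad\|x_j-x_k\|\ge\sqrt{m/2}\quad(j\ne k).
$$
The unit vectors $v_{jk}:=(x_j-x_k)/\|x_j-x_k\|$ satisfy $\|v_{jk}\|_\infty\le200/\sqrt m$. With $\theta:=\sqrt m/200$, (10) and (K1) give
$$
\Pr\big(|\langle X,v_{jk}\rangle|>r\big)\le2\min\big\{e^{\theta^2-\theta r},\,e^{-\kappa r^2/2}\big\}.
$$
The right side is at most $N^{-2}$ if $r\ge800n/\sqrt m$ or $\kappa r^2\ge6n$. Put $\varepsilon_0:=C_0n/h$, with a universal $C_0$ so large that $r=\varepsilon_0/2$ meets one of these conditions. Since $\kappa n\le h^2$ and $N^{2/d}\le e^2$, we have $R(\varepsilon_0)\le C\varepsilon_0h$.

For $\varepsilon\ge\varepsilon_0$, a union bound shows that the symmetric set
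$$
\Omega:=\{x:|\langle x,v_{jk}\rangle|\le\varepsilon/2\text{ for all }j<k\}
$$
has mass at least $1/2$. Put $y_k:=2\varepsilon\sqrt{2/m}\,x_k$ and $A_k:=y_k+\Omega$. Projecting onto $v_{jk}$ shows that $\operatorname{dist}(A_j,A_k)\ge2\varepsilon-\varepsilon=\varepsilon$. Finally,
$$
\mu(A_k)\ge e^{-a\|y_k\|_1-\kappa\|y_k\|^2/2}\int_\Omega e^{-\kappa\langle x,y_k\rangle}\,d\mu(x)\ge\tfrac12\,e^{-C\varepsilon\sqrt m-C\kappa\varepsilon^2}.
$$
The first inequality uses the triangle inequality for $\|\cdot\|_1$. The second uses Jensen's inequality and the symmetry of $\Omega$ and $\mu$. Since $N\ge2$, this proves (11). ∎

### B.5 The Corollaries

**Proof of Corollary 1.** (a) Theorem 1 gives $h\le Cr$.

Suppose $n\le d$. Then $n\le Cr^2\log(e+d/n)$. Considering $n\le r^2$ and $n>r^2$ separately gives $n\le Cr^2\log(e+d/r^2)$. If $r\ge\sqrt d$, we also have $N\le e^d\le(er/\sqrt d)^d$.

Suppose $n>d$. Then (3) gives $N^{1/d}\le Cr/\sqrt d$, which is the second bound. If in addition $r\le\sqrt d$, this forces $r\asymp\sqrt d$ and $n\le Cd$, which gives the first bound.

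(b) Letting $\tau\uparrow(1-b)/N$ in Theorem 1 gives $c\Delta h/L\le-\log(1-b)\le2b$. Conversely, $N^{1/d}\le Ch$ by (3), so $R(N,d,\kappa,\varepsilon)\le C\varepsilon h$ when $\varepsilon h\le1$. Apply Theorem 2 with $\Delta/L=cb/h$ and $c$ small. Each mode then receives mass at least $e^{-b}/N\ge(1-b)/N$. ∎

**Proof of Corollary 2.** We show that a small bridge mass produces widely separated sets for a smoothed base, and then apply (9).

Put $\varepsilon:=\Delta/L$ and $\alpha:=N\tau$. Let $A_1,\dots,A_N$ be the preimages of the represented modes, and let $b_k:=\mu(A_k^{\varepsilon/2}\setminus A_k)$. These collars are disjoint and miss the preimage of every mode, so $\sum_kb_k\le B$. As in Step 1 above, (K2) gives $B\ge c_1\varepsilon\alpha$. Define $t\ge1$ by
$$
\sqrt t:=\frac{C_1B}{\alpha\varepsilon},\qquad C_1:=\max\{64,1/c_1\}.
$$
We must show $\sqrt t\ge ch/\log(2/\alpha)$. If $\sqrt t\,\varepsilon>2$, this follows from Theorem 1. So assume $\sqrt t\,\varepsilon\le2$.

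Let $X':=X+Z/\sqrt t$, with $Z$ an independent standard Gaussian vector, and let $q_k(y):=\Pr(X\in A_k\mid X'=y)$. By (4), the function $\log(\Phi/(1-\Phi))$ has derivative at least $1$. Hence, for $0\le x\le1$,
$$
\Phi(\Phi^{-1}(q)+x)-q\ge\frac{qe^x}{1-q+qe^x}-q\ge\frac x2\,q(1-q).
$$
The law of $X$ given $X'$ is $t$-strongly log-concave. Applying (K1) to it and averaging gives
$$
b_k\ge\frac{\sqrt t\,\varepsilon}4\,\mathbb E\big[q_k(X')(1-q_k(X'))\big].
$$
For $D_k:=\{y:q_k(y)\ge3/4\}$, it follows that
$$
\Pr(X'\in D_k)\ge\mu(A_k)-4\,\mathbb E\big[q_k(X')(1-q_k(X'))\big]\ge\tau-\frac{16\,b_k}{\sqrt t\,\varepsilon}.
$$
The number $N'$ of indices with $b_k\le2B/N$ exceeds $N/2$, so $N'\ge2$. For each such index, $\Pr(X'\in D_k)\ge\tau/2$.

We have $\nabla q_k(y)=t\operatorname{Cov}(\mathbf 1_{A_k}(X),X\mid X'=y)$. By Cauchy–Schwarz and (K1), its norm is at most $\sqrt t/2$. Since $q_k\le1/4$ on $D_j$ for $j\ne k$, the sets $D_k$ are $1/\sqrt t$-separated.

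By (K1) and $t\ge1\ge\kappa$, the law of $X'/\sqrt2$ belongs to $\mathcal P(d,\kappa)$. Applying (9) to this law gives
$$
\frac\alpha4\le\frac{N'\tau}2\le\exp\Big(-\frac{c\,h(N',d,\kappa)}{\sqrt{2t}}\Big).
$$
As $h(N',d,\kappa)\ge ch$ and $\log(4/\alpha)\le2\log(2/\alpha)$, the claim follows. ∎

## Appendix C. Related Work

For Gaussian noise, Tanielian et al. [2] obtained exponential upper bounds on precision, and Salmona et al. [3] related the Lipschitz constant to approximation error. For $\log N\le d$, the Gaussian case of Theorem 1 has the same order as the bound of [2]. Issenhuth et al. [4] applied the multi-bubble theorem [5] when $N\le d+1$. Wang [6] found the orders $\sqrt{\log N}$ and, in fixed dimension, $N^{1/d}$ in the limit of a large Lipschitz constant. Tam et al. [7] treat log-concave bases through the Cheeger constant, under weaker regularity assumptions on the sampler than ours.

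The Cheeger constant, bounded in [8, 9], accounts for the term $1$ in $h$. That is the only use of (K2) in Theorem 1, and it is not needed when $N\ge\max\{d,e^4\}$. To our knowledge, the growth with $N$ for general log-concave bases and the matching bounds across all parameters are new.

The proofs borrow several ideas. Reducing isoperimetry to a strongly log-concave posterior is the method of Eldan [15] and Lee and Vempala [16]. The decomposition in Proposition 2 is modeled on the Gaussian comparison of Eldan and Lehec [20]. Lemma 1 follows the trace-potential method of [17, 18], with Letwin's inequality [10] as input. Related sharpened covariance estimates are already in use; see [21, Section 5]. Proposition 1 rests on two classical properties of McCann's interpolation [14], and Funano [22] used optimal transport to study the separation of several sets under nonnegative curvature. The sparse code in Theorem 2 is a form of the standard packing of the $\ell_1$ ball [23, 24].
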